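# On Higher-Order Transmission Conditions for the Time-domain Decomposition of Non-symmetric Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stationary optimized Schwarz iterations on a fixed partition in time, for linear parabolic control problems with distributed control and observation and no target state. Convergence is measured by error bounds that are uniform over a class of spatial matrices $A$. Over all matrices with positive semi-definite symmetric part, transmission operators that are rational in $A$ and $A^\top$, of any fixed order, do no better than complex scalar Robin parameters. Over matrices with Péclet number at most $\mathrm{Pe}$, the order needed to reach a fixed contraction factor below the scalar optimum grows like $\sqrt{\mathrm{Pe}}$.

## 1 Introduction

Time-domain decomposition replaces an optimal control problem by several problems on shorter horizons, which are solved in parallel and coupled through transmission conditions. In this paper, we ask how much can be gained by using more elaborate conditions. The model problem is to minimize

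$$\frac12\int_0^T\|u\|^2\,dt+\frac\alpha2\int_0^T\|y-\hat y\|^2\,dt\quad\text{subject to}\quad \partial_ty+Ay=u+f,\quad y(0)=y_0. \tag{1}$$

Here $A=H+S$ is a real matrix with symmetric part $H\ge0$ and skew-symmetric part $S$. The optimal control equals the adjoint state $\lambda$, which satisfies

$$\partial_t\lambda-A^\top\lambda=\alpha(y-\hat y),\qquad\lambda(T)=0. \tag{2}$$

After multiplying $t$ by $\sqrt\alpha$ and dividing $A$, $\lambda$ and $f$ by $\sqrt\alpha$, we may assume that $\alpha=1$.

Robin conditions in time were used by Lagnese and Leugering [10] for the wave equation. For parabolic problems, Gander and Kwok [4] exchanged the traces $\lambda+py$ and $y-q\lambda$ and optimized the scalars $p,q$ for symmetric $A$. Kwok [9] then showed by energy estimates that, with two subdomains, a single choice of $p,q$ gives the contraction factor $3-2\sqrt2\approx0.1716$ for *every* $A$ with $H\ge0$. Later work treats Dirichlet and Neumann variants for symmetric $A$ [5], periodic transport [2], and weak scalability for $p=q=0$ when $A$ is diagonalizable with positive eigenvalues [11].

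Scalar parameters are the crudest approximation of the transparent transmission operators. For decompositions in space, higher-order approximations give substantially better convergence, also in the presence of advection [1, 3]. Such conditions have been suggested in time as well. The trace $\partial_t\lambda+p\,\partial_ty$ proposed at the end of [5] amounts, for $p>0$, to replacing the scalar parameter by $(A^\top+p)^{-1}(I-pA)$. Can any higher-order condition improve on the constant $3-2\sqrt2$?

We show that the answer is no, if the conditions are rational in $A$ and $A^\top$ and the estimate is to be uniform in $A$, as it is in [9]. For any partition, a uniform bound achieved by such conditions is also achieved by complex scalars (Theorem 1). For two subdomains, we compute the best factor, which tends to $3-2\sqrt2$ for long sub-intervals (Theorem 2). If the Péclet number is at most $\mathrm{Pe}$, an order proportional to $\sqrt{\mathrm{Pe}}$ is necessary and sufficient for any fixed improvement (Theorem 3). The obstruction is absent for normal matrices, so a Fourier analysis of scalar constant-coefficient problems cannot detect it.

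The lower bound uses the fact that a low-rank change of $A$ causes a low-rank change of a rational expression in $A$ and $A^\top$. The transparent operators solve Riccati equations. For algebraic Riccati equations, an approximate form of the same property is studied in [8] under separation assumptions on the spectrum or numerical range; our examples lie in the opposite regime. We borrow three classical devices: comparison with a circulant up to low rank [14], wave packets for non-normal matrices [13], and Howland's conversion of a time-dependent coefficient into an autonomous transport problem [7].

## 2 Schwarz Methods in Time with Transmission Operators

Fix $0=t_0<\dots<t_N=T$ with $N\ge2$, and let $I_j=(t_{j-1},t_j)$ and $h_j=t_j-t_{j-1}$. By linearity, we only need to follow the error, which is iterated as follows.

1. For $k=1,2,\dots$, find on each $I_j$ a solution $z_j^k=(y_j^k,\lambda_j^k)$ of

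$$\partial_ty+Ay=\lambda,\qquad\partial_t\lambda-A^\top\lambda=y, \tag{3}$$

   with $y_1^k(0)=0$, $\lambda_N^k(T)=0$ and, at each interface $t_i$, $1\le i<N$,

$$\lambda_i^k+p_iy_i^k=\lambda_{i+1}^{k-1}+p_iy_{i+1}^{k-1},\qquad y_{i+1}^k-q_i\lambda_{i+1}^k=y_i^{k-1}-q_i\lambda_i^{k-1}. \tag{4}$$

2. Collect the interface values $z_i^k(t_i)$ and $z_{i+1}^k(t_i)$ in a vector $e^k$. The initial vector $e^0$ is arbitrary.

We say that the method has *order* $m\ge1$ if each $p_i$ and $q_i$ is of the form

$$p(A)=(\mathbf c^\top\otimes I)\,(L_0\otimes I+L_1\otimes A+L_2\otimes A^\top)^{-1}(\mathbf b\otimes I), \tag{5}$$

with $\mathbf b,\mathbf c\in\mathbb C^m$ and $L_0,L_1,L_2\in\mathbb C^{m\times m}$. Applying $p(A)$ thus means solving $m$ coupled stationary problems. Every expression formed from $A$ and $A^\top$ by sums, products and inverses can be written in this way, see [6]. This includes scalars ($m=1$), Ventcell and Padé conditions, and coarse time discretizations of the neighbouring problem. The coefficients in (5) may depend on the partition, on the class of matrices considered and on the size of $A$, but not on its entries.

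Let $\mathcal A$ be the class of real square matrices, of any size, with $H\ge0$, and let

$$\mathcal A(\mathrm{Pe})=\{A\in\mathcal A: S^\top S\le\mathrm{Pe}\,H\},\qquad\mathrm{Pe}\ge1.$$

For example, consider $-\kappa\Delta+\mathbf v\cdot\nabla$ with $\nabla\cdot\mathbf v=0$ and Dirichlet conditions. Its conforming Galerkin matrices, in an $L^2$-orthonormal basis and after the above scaling, belong to $\mathcal A(\mathrm{Pe})$ on every mesh if $\mathrm{Pe}\ge\|\mathbf v\|_\infty^2/(\kappa\sqrt\alpha)$.

A method has *factor $\rho$ and constant $K$* on a class if, for every $A$ in the class, the inverses in (5) exist, the subdomain problems are uniquely solvable, and

$$\|e^k\|\le K\rho^{k/2}\|e^0\|\qquad\text{for all }k\text{ and }e^0. \tag{6}$$

Thus $\rho$ refers to two iterations, as in [9]. We write $\rho_*$ for the infimum of the factors attained on $\mathcal A$, with some constant, by fixed scalars $p_i,q_i\in\mathbb C$. Norms are Euclidean or spectral unless indicated. Constants $C$ may depend on the partition, but not on $A$, its size, $m$ or $\mathrm{Pe}$.

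### 2.1 Energy Estimates and Riccati Matrices

We will also use (3) with $A$ replaced by a piecewise constant function of time with values in $\mathcal A$, which we call a *variable coefficient*. In either case, the propagator $\Phi(t,s)$ of $\partial_ty+Ay=0$ is a contraction for $s\le t$, and (3) has the integral form

$$\begin{aligned}y(t)&=\Phi(t,s)y(s)+\int_s^t\Phi(t,t')\lambda(t')\,dt',\\ \lambda(s)&=\Phi(t,s)^\top\lambda(t)-\int_s^t\Phi(t',s)^\top y(t')\,dt'.\end{aligned} \tag{7}$$

Differentiating $y^*\lambda$ gives the energy identity

$$\int_s^t\|z\|^2=y(t)^*\lambda(t)-y(s)^*\lambda(s). \tag{8}$$

Using (8) on $I_j$ and then (7), we obtain

$$\sup_{I_j}\|z_j^k\|\le C\|e^k\|,\qquad k\ge1. \tag{9}$$

For constant $A$, consider (3) on $(0,h)$ with $y(0)=x$ and $\lambda(h)=0$. By standard linear-quadratic theory, $\lambda(0)=-P_h(A)x$, where the Riccati matrix $P_h(A)$ is symmetric and $x^\top P_h(A)x$ is the minimum of $\int_0^h(\|u\|^2+\|y\|^2)$ subject to $\partial_ty+Ay=u$, $y(0)=x$. The substitution $(y,\lambda)(t)\mapsto(\lambda,-y)(h-t)$ replaces $A$ by $A^\top$. Hence a solution of (3) satisfies $y(0)=0$ if and only if $y(h)=P_h(A^\top)\lambda(h)$. For a scalar $\gamma\ge0$,

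$$P_h(\gamma)=\frac1{\gamma+\sqrt{1+\gamma^2}\,\coth\big(h\sqrt{1+\gamma^2}\big)}, \tag{10}$$

which takes every value in $(0,\tanh h]$.

**Lemma 1.** *Let $A\in\mathcal A$. Then $0\le P_h(A)\le(\tanh h)I$. If $x$ is a real unit vector, the solution with $y(0)=x$ and $\lambda(h)=0$ satisfies*

$$\|y(t)\|\le1,\quad\|\lambda(t)\|\le1,\quad\int_0^hy^\top Hy\le\frac12,\quad\int_0^h\lambda^\top H\lambda\le\frac12.$$

*Proof.* Let $\varphi(t)=\cosh(h-t)/\cosh h$. The control $\varphi'e^{-tA}x$ produces the state $\varphi e^{-tA}x$, at cost at most $\int_0^h(\varphi^2+\varphi'^2)=\tanh h$. This proves the first claim.

Since $\lambda(t)=-P_{h-t}(A)y(t)$, we have $y^\top\lambda\le0$ and $\|\lambda\|\le\|y\|$. Moreover, $-2\int y^\top\lambda\le\int\|z\|^2\le1$. The remaining bounds follow by integrating

$$\tfrac12\partial_t\|y\|^2+y^\top Hy=y^\top\lambda,\qquad\tfrac12\partial_t\|\lambda\|^2-\lambda^\top H\lambda=y^\top\lambda.\qquad\square$$

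### 2.2 Reduction to Scalar Parameters

Each of the $2N-2$ conditions in (4) requires the difference of two interface values to lie in a subspace, either $\{\lambda+p_iy=0\}$ or $\{y-q_i\lambda=0\}$. We denote the orthogonal projection onto this subspace by $G(A)$. Working with projections avoids any assumption on the size of $p_i$ and $q_i$. For a scalar parameter, $G=g\otimes I$, where $g$ is an orthogonal projection of rank one on $\mathbb C^2$.

The next lemma embeds an arbitrary variable coefficient into an autonomous problem, in such a way that operators of low order act almost like scalars.

**Lemma 2.** *Let $\tilde A$ be a variable coefficient of size $d$ with propagator $\Phi$, and let $\varepsilon>0$. There is a $c>0$ with the following property. For every method of order $m\le c\sqrt{\mathrm{Pe}}$ whose operators are defined on $\mathcal A(\mathrm{Pe})$, there exist a matrix $A\in\mathcal A(\mathrm{Pe})$ of size $nd$, for some $n$, and a piecewise constant family of isometries $V(t):\mathbb C^d\to\mathbb C^{nd}$, such that*

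(i) *for $0\le s\le t\le T$,*

$$\|e^{-(t-s)A}V(s)-V(t)\Phi(t,s)\|\le\varepsilon,\qquad\|e^{-(t-s)A^\top}V(t)-V(s)\Phi(t,s)^\top\|\le\varepsilon;$$

(ii) *for each transmission condition at each $t_i$, there is a rank-one orthogonal projection $g$ on $\mathbb C^2$ with*

$$\|G(A)\mathbf V(t_i)-\mathbf V(t_i)(g\otimes I)\|\le\varepsilon,\qquad\mathbf V:=\operatorname{diag}(V,V).$$

*Proof.* Let $M=\mathrm{Pe}/2$ and $0<\delta\le T/4$. In this proof, $C$ may depend on $\tilde A$, and $C_\delta$ also on $\delta$. We choose $\delta$ first and $c$ afterwards. Since $m\ge1$, we may assume that $M$ is as large as we wish in terms of $\delta$.

*The matrix.* Extend $\tilde A$ by zero outside $[0,T]$, so that $\Phi(t,s)$ is defined, contractive and Lipschitz continuous for all $s\le t$. Let $n=\lceil3TM\rceil$, label the coordinates of $\mathbb C^n$ by consecutive integers $l$ starting at $-\lfloor TM\rfloor$, and let $U$ be the cyclic shift $l\mapsto l+1$. With $\sigma_l=\delta\lfloor l/(\delta M)\rfloor$, define

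$$Z=(U\otimes I)\operatorname{diag}_l\big(\Phi(\sigma_{l+1},\sigma_l)\big),\qquad A=M(I-Z),\qquad A_0=M(I-U)\otimes I.$$

Thus $A_0$ is the periodic upwind discretization of $\partial_x$ with mesh size $1/M$. Since $\sigma_l$ jumps at most $C_\delta$ times,

$$\operatorname{rank}(A-A_0)\le C_\delta. \tag{11}$$

As $Z$ is a contraction, every real vector $x$ satisfies

$$\|Ax\|^2\le2M^2(\|x\|^2-x^\top Zx)=\mathrm{Pe}\;x^\top Hx.$$

The same bound holds for $A^\top x$, and hence for $Sx=\frac12(A-A^\top)x$. Therefore $A\in\mathcal A(\mathrm{Pe})$, and likewise $A_0\in\mathcal A(\mathrm{Pe})$.

*The wave packets.* Let $\chi\in\mathbb R^n$ be the unit vector proportional to $\max\{0,1-|l|/(\delta M)\}$. Then

$$\max_l\chi_l^2\le C_\delta/M,\qquad\|(I-U)\chi\|\le C_\delta/M. \tag{12}$$

For $0\le j<n$, set

$$\theta_j=2\pi j/n,\qquad f_j=(\chi_le^{\mathrm il\theta_j})_l,\qquad V_j(t)v=U^{\lfloor Mt\rfloor}f_j\otimes v.$$

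We show that every $j\le\delta\sqrt M$ satisfies (i), and that one of them satisfies (ii).

*Property (i).* For $j\le\delta\sqrt M$, (12) gives

$$\|(I-U)f_j\|\le C_\delta/M+\theta_j\le C_\delta/M+C\delta/\sqrt M. \tag{13}$$

We have $e^{-(t-s)A}=\sum_{r\ge0}\pi_rZ^r$, where the $\pi_r$ are Poisson weights with mean and variance $M(t-s)$. Put $r_0=\lfloor Mt\rfloor-\lfloor Ms\rfloor$. Then $\sum_r\pi_r(r-r_0)^2\le MT+1$, so the terms with $|r-r_0|>\delta M$ have total weight at most $C_\delta/M$.

Now let $|r-r_0|\le\delta M$, and let $l$ be in the support of $U^{\lfloor Ms\rfloor}f_j$. The matrix $Z^r$ moves block $l$ to block $l+r$, without wrapping around, and multiplies it by $\Phi(\sigma_{l+r},\sigma_l)$. This factor is within $C\delta$ of $\Phi(t,s)$. Hence

$$\|Z^rV_j(s)-V_j(t)\Phi(t,s)\|\le C\delta+\|(U^{r-r_0}-I)f_j\|\le C\delta+|r-r_0|\,\|(I-U)f_j\|.$$

Summing with the weights $\pi_r$ and using (13), we bound the first expression in (i) by $C\delta+C_\delta/\sqrt M$. The second obeys the same bound, because $(Z^\top)^r$ moves block $l+r$ to block $l$ and multiplies it by $\Phi(\sigma_{l+r},\sigma_l)^\top$. We fix $\delta$ so that $C\delta\le\varepsilon/2$. Then (i) holds for large $M$.

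*Property (ii).* Fix one transmission condition, say with operator $p$ at $t_i$; the case of $q$ is identical. Write $\mathbf V_j=\mathbf V_j(t_i)$. By (5), (11) and the resolvent identity, $p(A)-p(A_0)$ has rank at most $C_\delta m$. The ranges of $G(A)$ and $G(A_0)$ therefore share a subspace of codimension at most $C_\delta m$ in each. In the Frobenius norm, this gives $\|G(A)-G(A_0)\|_F^2\le C_\delta m$. Since $\sum_jf_jf_j^*=n\operatorname{diag}(\chi_l^2)\le C_\delta I$, it follows that

$$\sum_{j=0}^{n-1}\|(G(A)-G(A_0))\mathbf V_j\|^2\le C_\delta m. \tag{14}$$

Next, let $\phi_j=(n^{-1/2}e^{\mathrm il\theta_j})_l$. On $\phi_j\otimes\mathbb C^d$, the operator $p(A_0)$ is multiplication by the value at $\theta=\theta_j$ of

$$\mathbf c^\top\big(L_0+M(1-e^{-\mathrm i\theta})L_1+M(1-e^{\mathrm i\theta})L_2\big)^{-1}\mathbf b.$$

By Cramer's rule, this is a quotient of trigonometric polynomials of degree at most $m$. Hence $G(A_0)$ acts on this mode through a rank-one orthogonal projection $g(\theta_j)$ on $\mathbb C^2$. The real and imaginary parts of the entries of $g(\theta)$ are quotients of real trigonometric polynomials of degree at most $2m$. They take values in $[-1,1]$, so their singularities are removable. Unless it is constant, such a function takes each value at most $4m$ times per period, so its total variation is at most $8m$. Since two orthogonal projections differ by at most one in norm, we obtain for every integer $r$

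$$\sum_{j=0}^{n-1}\|g(\theta_{j+r})-g(\theta_j)\|^2\le Cm|r|.$$

Write $\chi=\sum_r\hat\chi_r\phi_r$ with $-n/2<r\le n/2$, so that $f_j=\sum_r\hat\chi_r\phi_{j+r}$. By (12),

$$\sum_rr^2|\hat\chi_r|^2\le\frac{n^2}{16}\|(I-U)\chi\|^2\le C_\delta.$$

The shift $U^{\lfloor Mt_i\rfloor}$ changes only the phases of the Fourier coefficients. Thus

$$\sum_{j=0}^{n-1}\|G(A_0)\mathbf V_j-\mathbf V_j(g(\theta_j)\otimes I)\|^2\le\sum_{j,r}|\hat\chi_r|^2\|g(\theta_{j+r})-g(\theta_j)\|^2\le C_\delta m. \tag{15}$$

We add (14) and (15) over the $2N-2$ conditions. There are at least $\delta\sqrt M$ indices $j\le\delta\sqrt M$. For one of them, all the squared errors in (ii) are at most $C_\delta m/\sqrt M$, which is at most $\varepsilon^2$ if $c$ is small enough. □

We can now transfer an error bound from operators to scalars, with no loss in either the factor or the constant.

**Theorem 1.** *Let $\rho>0$ and $K\ge1$. Suppose that for each $\nu=1,2,\dots$, some method of order $m_\nu$ has factor $\rho$ and constant $K$ on $\mathcal A(\mathrm{Pe}_\nu)$, where $m_\nu/\sqrt{\mathrm{Pe}_\nu}\to0$. Then there are scalars $p_i,q_i\in\mathbb C$ for which the method (3)–(4) has factor $\rho$ and constant $K$ on $\mathcal A$, and even on the class of all variable coefficients. In particular, no method of finite order has a factor smaller than $\rho_*$ on $\mathcal A$.*

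*Proof.* A tuple $\mathbf g$ of $2N-2$ rank-one orthogonal projections on $\mathbb C^2$ defines transmission conditions through $G=g\otimes I$. Call $\mathbf g$ *good* for a variable coefficient $\tilde A$ if every initial vector starts some sequence of iterates that satisfies these conditions and (6). We do not yet require uniqueness.

*Every $\tilde A$ has a good tuple.* Along a subsequence, Lemma 2 provides $A_\nu$, $V_\nu$ and $\mathbf g_\nu$ with errors $\varepsilon_\nu\to0$. By compactness, we may assume that $\mathbf g_\nu\to\mathbf g$. Given an initial vector for $\tilde A$, apply $\mathbf V_\nu(t_i)$ to its components at each $t_i$. This preserves the norm. Run the $\nu$th method for $A_\nu$ from the resulting vector, and set

$$\zeta_j^{k,\nu}(t)=\mathbf V_\nu(t)^*z_j^{k,\nu}(t).$$

For fixed $k$, the functions $z_j^{k,\nu}$ are bounded uniformly in $t$ and $\nu$, by (6) and (9). Taking adjoints in (i), we see that $\zeta_j^{k,\nu}$ satisfies (7) for $\tilde A$ up to $O(\varepsilon_\nu)$. Taking adjoints in (ii), we see that it satisfies the transmission conditions $\mathbf g_\nu$ up to $O(\varepsilon_\nu)$. The conditions at $0$ and $T$ and the bound (6) hold exactly.

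Choose a diagonal subsequence along which, for all $j$ and $k$, the interface values converge and $\zeta_j^{k,\nu}$ converges weakly in $L^2(I_j)$. Use the first equation of (7) with $s=t_{j-1}$ and the second with $t=t_j$. Their right-hand sides converge pointwise, so $\zeta_j^{k,\nu}$ converges pointwise on $\bar I_j$ to a solution of (7). The limits form the required sequence of iterates.

*One tuple is good for all $\tilde A$.* For fixed $\tilde A$, the good tuples form a closed set. Indeed, each iterate ranges over a bounded subset of a finite-dimensional space, so we can again pass to a diagonal subsequence. A tuple that is good for a direct sum of coefficients is good for each summand, as one sees by projecting the iterates. These closed sets therefore have the finite intersection property, and by compactness they have a common element $\mathbf g$.

*This tuple defines a method of the form (4).* Each subdomain problem for $\mathbf g$ is a square linear system on a finite-dimensional space of solutions of (3). It is solvable for all interface data, since $e^0$ is arbitrary. Hence it is uniquely solvable.

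Each condition in $\mathbf g$ matches a scalar linear combination of $y$ and $\lambda$. Suppose that the condition at the right end of $I_i$ involved $y$ alone. Taking $\tilde A=\gamma>0$, we could prescribe $y_i^1(t_i)=1$ with $\|e^0\|=1$. But (6), (7) and (9) give $|y_i^1(t_i)|\le CK\sqrt\rho\,(e^{-\gamma h_i}+1/\gamma)$, a contradiction for large $\gamma$. The combination can thus be normalized to $\lambda+p_iy$. In the same way, the one at the left end of $I_{i+1}$ can be normalized to $y-q_i\lambda$.

For the last assertion, use the same method for every $\nu$ and let $\mathrm{Pe}_\nu\to\infty$. □

### 2.3 The Best Contraction Factor

We now show that $\rho_*$ is positive for every partition, and compute it for two subdomains.

**Theorem 2.** *Let $\tau_j=\tanh h_j$. Then*

$$\rho_*\ge\max_{1\le i<N}\frac{\sqrt{1+\tau_i\tau_{i+1}}-1}{\sqrt{1+\tau_i\tau_{i+1}}+1}. \tag{16}$$

*For $N=2$, equality holds, and the factor $\rho_*$ is attained by*

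$$p=\frac{\tau_2}{1+\sqrt{1+\tau_1\tau_2}},\qquad q=\frac{\tau_1}{1+\sqrt{1+\tau_1\tau_2}}. \tag{17}$$

*Proof.* Suppose that a factor $\rho<1$ is attained on $\mathcal A$. By Theorem 1, it is attained by scalars for all variable coefficients. Fix $i$, and let $p,q$ be these scalars at $t_i$.

Given $Q\in(0,\tau_i]$ and $P\in(0,\tau_{i+1}]$, use (10) to choose $\gamma,\gamma'\ge0$ with $P_{h_i}(\gamma)=Q$ and $P_{h_{i+1}}(\gamma')=P$. Let $\tilde A$ equal $\gamma$ on $(t_{i-1}+\delta,t_i)$, $\gamma'$ on $(t_i,t_{i+1}-\delta)$, and $\delta^{-2}$ elsewhere. For fixed $k\ge1$, the iterates stay bounded as $\delta\to0$. Thus (7) implies

$$y_i^k(t_{i-1}+\delta)\to0,\qquad\lambda_{i+1}^k(t_{i+1}-\delta)\to0.$$

Along a subsequence, the values at $t_i$ converge to limits that satisfy (4), together with $y_i^k=Q\lambda_i^k$ and $\lambda_{i+1}^k=-Py_{i+1}^k$. Since the data for $k=1$ are arbitrary, $1+pQ$ and $1+qP$ are non-zero, and we can arrange that $y_{i+1}^1\ne0$. Elimination gives $y_{i+1}^{k+2}=R(P,Q)\,y_{i+1}^k$, where

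$$R(P,Q)=\frac{(p-P)(Q-q)}{(1+pQ)(1+qP)}=1-\frac{(1+pq)(1+PQ)}{(1+pQ)(1+qP)}.$$

By (6), $|R(P,Q)|\le\rho$. For a second pair $P',Q'$, the parameters $p,q$ cancel from the following quotient:

$$\frac{(1+PQ)(1+P'Q')}{(1+PQ')(1+P'Q)}=\frac{(1-R(P,Q))(1-R(P',Q'))}{(1-R(P,Q'))(1-R(P',Q))}\le\left(\frac{1+\rho}{1-\rho}\right)^2.$$

Taking $P=\tau_{i+1}$, $Q=\tau_i$ and $P',Q'\to0$ proves (16).

Now let $N=2$ and $A\in\mathcal A$, and put $P=P_{h_2}(A)$, $Q=P_{h_1}(A^\top)$. The traces $\xi^k=(y_1^k-q\lambda_1^k)(t_1)$ and $\eta^k=(\lambda_2^k+py_2^k)(t_1)$ satisfy

$$\xi^k=(Q-q)(I+pQ)^{-1}\eta^{k-1},\qquad\eta^k=(p-P)(I+qP)^{-1}\xi^{k-1}. \tag{18}$$

The parameters (17) obey $\tau_2(1-pq)=2p$ and $\tau_1(1-pq)=2q$. Hence $(p-x)/(1+qx)$ maps $[0,\tau_2]$ onto $[-p,p]$, and $(x-q)/(1+px)$ maps $[0,\tau_1]$ onto $[-q,q]$. By Lemma 1,

$$\|\xi^k\|\le q\|\eta^{k-1}\|,\qquad\|\eta^k\|\le p\|\xi^{k-1}\|,\qquad\|e^k\|^2\le2\|\xi^{k-1}\|^2+2\|\eta^{k-1}\|^2.$$

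This gives (6) with $\rho=pq$, which is the right-hand side of (16). □

*Remark.* As $h_1,h_2\to\infty$, the parameters (17) tend to $\sqrt2-1$ and $\rho_*$ tends to $3-2\sqrt2$. These are the values found in [9, Theorem 3]. The constant of [9] is therefore the best bound valid for all horizons, even if transmission operators of any finite order are allowed and are tuned to the horizon.

## 3 The Order Required for a Given Péclet Number

Theorem 1 shows that an order of $o(\sqrt{\mathrm{Pe}})$ cannot give a fixed factor below $\rho_*$. We now show that this threshold is sharp.

*Approximation of the Riccati Matrices.* We use a Galerkin discretization in time of the dual control problem, with a penalized final condition.

**Lemma 3.** *Let $h>0$, $0<\varepsilon\le1$, $\mathrm{Pe}\ge1$ and $r=\lceil\sqrt{\mathrm{Pe}}/\varepsilon+\varepsilon^{-2}\rceil$. There is an operator $p$ of order $4r+2$ such that, for all $A\in\mathcal A(\mathrm{Pe})$, the matrix $p(A)$ is real, symmetric and positive semi-definite, and*

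$$\|p(A)-P_h(A)\|\le C\varepsilon,$$

*where $C$ depends only on $h$.*

*Proof.* For $x\in\mathbb R^n$ and $\mu\in H^1(0,h;\mathbb R^n)$, let

$$\|\mu\|_E^2=\int_0^h\|\mu\|^2+\|\partial_t\mu-A^\top\mu\|^2,\qquad J(\mu)=-2x^\top\mu(0)-\|\mu\|_E^2-\varepsilon^{-1}\|\mu(h)\|^2.$$

Define $x^\top p(A)x$ as the maximum of $J$ over trigonometric polynomials of period $2h$ and degree at most $r$.

To see that $p$ has the form (5), take an $L^2(0,h)$-orthonormal basis of the real scalar trigonometric polynomials of this period and degree. Let $D$ be the differentiation matrix, and let $\mathbf b_0,\mathbf b_h\in\mathbb R^{2r+1}$ hold the values of the basis functions at $0$ and $h$. With

$$X=(I+\varepsilon^{-1}\mathbf b_h\mathbf b_h^\top)\otimes I,\qquad W=D\otimes I-I\otimes A^\top,$$

we have $p(A)=(\mathbf b_0^\top\otimes I)(X+W^\top W)^{-1}(\mathbf b_0\otimes I)\ge0$. The middle factor is the upper left block of the inverse of

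$$\begin{pmatrix}X&W^\top\\W&-I\end{pmatrix},$$

so the order is $4r+2$.

Let $\|x\|=1$, and let $(y,\lambda)$ be the solution from Lemma 1. Integration by parts gives $\langle\lambda,\mu\rangle_E=y(h)^\top\mu(h)-x^\top\mu(0)$. In particular, $\|\lambda\|_E^2=x^\top P_h(A)x$, and

$$J(\mu)=x^\top P_h(A)x-\|\mu-\lambda\|_E^2-2y(h)^\top\mu(h)-\varepsilon^{-1}\|\mu(h)\|^2. \tag{19}$$

Since $\|y(h)\|\le1$, this shows that $p(A)\le P_h(A)+\varepsilon I$. For the lower bound, it suffices to find a trigonometric polynomial $\mu$ of degree at most $r$ with $\|\mu-\lambda\|_E+\|\mu(h)\|\le C\varepsilon$.

Extend the solution to $(-h,0)$ by

$$y(t)=h^{-1}e^{tA^\top}\lambda(0),\qquad\lambda(t)=(h+t)\,y(t).$$

Then $\lambda$ is continuous, $\lambda(\pm h)=0$, and $\partial_t\lambda-A^\top\lambda=y$ holds on the circle of length $2h$.

Let $v$ be either $y$ or $\lambda$, restricted to either half of this circle. Both $\sup\|v\|$ and $\int v^\top Hv$ are bounded by $C$. On $(0,h)$ this is Lemma 1, and on $(-h,0)$ it follows from $\partial_t\|y\|^2=2y^\top Hy$. Because $S^\top S\le\mathrm{Pe}\,H$, the differential equation for $v$ can be written as

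$$\partial_tv\pm Hv=F,\qquad\|F\|_{L^2}^2\le C\,\mathrm{Pe}.$$

Let $\hat v_j$ and $\hat F_j$ be the integrals of $v$ and $F$ against $e^{-\mathrm i\omega_jt}$ over that half, where $\omega_j=\pi j/h$. Integrating by parts and using the symmetry of $H$, we get

$$|\omega_j|\,\|\hat v_j\|\le\|(\mathrm i\omega_j\pm H)\hat v_j\|\le C+\|\hat F_j\|.$$

Bessel's inequality now gives

$$\sum_{|j|>r}\|\hat v_j\|^2\le C\left(\frac1r+\frac{\mathrm{Pe}}{r^2}\right)\le C\varepsilon^2.$$

Let $\mu$ be the Fourier series of the extended $\lambda$, truncated at degree $r$, and put $w=\lambda-\mu$. Then $w$ and $\partial_tw-A^\top w$ are the Fourier tails of $\lambda$ and $y$, so both have norm at most $C\varepsilon$ in $L^2(-h,h)$. In particular, $\|w\|_E\le C\varepsilon$. Since $H\ge0$,

$$\partial_t\|w\|^2\ge-\|w\|^2-\|\partial_tw-A^\top w\|^2,$$

and hence $\|w(-h)\|^2\le\|w(t)\|^2+C\varepsilon^2$ for all $t\in(-h,h)$. Averaging over $t$ gives $\|\mu(h)\|=\|w(-h)\|\le C\varepsilon$. □

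*Convergence.* With exact transparent conditions, the iteration terminates after $N$ steps, by the argument of Nataf, Rogier and de Sturler [12] for strip decompositions. A perturbation of this fact gives the matching upper bound.

**Theorem 3.** *Fix the partition and $0<\rho<\rho_*$. For every sufficiently large $K$, there are $c_1,c_2>0$ such that the smallest order $m(\mathrm{Pe})$ of a method with factor $\rho$ and constant $K$ on $\mathcal A(\mathrm{Pe})$ satisfies*

$$c_1\sqrt{\mathrm{Pe}}\le m(\mathrm{Pe})\le c_2\sqrt{\mathrm{Pe}}\qquad\text{for all }\mathrm{Pe}\ge1.$$

*The upper bound holds for every $\rho>0$.*

*Proof.* If the lower bound failed, Theorem 1 would give scalars with factor $\rho<\rho_*$ on $\mathcal A$, which is impossible.

For the upper bound, assume without loss of generality that $\rho<1$. Consider (3) on a subdomain $(s,t)$ with

$$y(s)-q\lambda(s)=\xi,\qquad\lambda(t)+py(t)=\eta,$$

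where $p,q$ are symmetric matrices between $0$ and $2I$. This includes the conditions at $0$ and $T$. By (8),

$$\|z\|_{L^2}^2\le\|y(t)\|\,\|\eta\|+\|\lambda(s)\|\,\|\xi\|.$$

Averaging the first equation of (7) over its initial time and the second over its final time gives $\|y(t)\|+\|\lambda(s)\|\le C\|z\|_{L^2}$. Consequently,

$$\|z(s)\|+\|z(t)\|\le C(\|\xi\|+\|\eta\|), \tag{20}$$

and the problem is uniquely solvable.

Let $E_*$ be the iteration matrix $e^{k-1}\mapsto e^k$ for the exact operators $P_i=P_{T-t_i}(A)$ and $Q_i=P_{t_i}(A^\top)$. We claim that $y_i^k(t_i)=Q_i\lambda_i^k(t_i)$ for $k\ge i$. This holds for $i=1$. If it holds at $t_i$ in iteration $k-1$, then (4) shows that $z_{i+1}^k$ extends to a solution on $(0,t_{i+1})$ with $y(0)=0$, which proves the claim at $t_{i+1}$. Similarly, $\lambda_{i+1}^k(t_i)=-P_iy_{i+1}^k(t_i)$ for $k\ge N-i$. Thus all data vanish in iteration $N$, and $E_*^N=0$.

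The class $\mathcal A(\mathrm{Pe})$ is closed under transposition. Lemma 3 therefore gives operators $p_i,q_i$ within $C\varepsilon$ of $P_i,Q_i$, and they lie between $0$ and $2I$ when $\varepsilon$ is small. Let $E$ be their iteration matrix. By (20), $\|E\|+\|E_*\|\le C$. The difference of the two first iterates solves subdomain problems with data of size at most $C\varepsilon\|e^0\|$, so (20) also gives $\|E-E_*\|\le C\varepsilon$. It follows that

$$\|E^N\|=\|E^N-E_*^N\|\le C\varepsilon.$$

Choose $\varepsilon$, independently of $\mathrm{Pe}$, so that this is at most $\rho^{N/2}$. Then $\|E^k\|\le C\rho^{-N/2}\rho^{k/2}$ for all $k$, and the order $4r+2$ is at most $c_2\sqrt{\mathrm{Pe}}$. □

## 4 The Role of Non-normality

*Normal Matrices.* If $A$ is normal, then $S$ commutes with $H$, and multiplying $y$ and $\lambda$ by $e^{tS}$ removes $S$ from (3). Hence $P_h(A)=P_h(A^\top)=P_h(H)$. Since $H\in\mathcal A(1)$, we may apply Lemma 3 to $H=\frac12(A+A^\top)$ in the proof of Theorem 3. On the normal matrices in $\mathcal A$, every factor $\rho>0$ is thus attained at a finite order, however large the Péclet number is.

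Even order one gives a large gain. Let $N=2$, $h_1,h_2\ge3$ and $p=q=(I+\sqrt2H)^{-1}$. By (10),

$$\frac1{1+2\gamma}-(\coth h-1)\le P_h(\gamma)\le\frac1{1+\gamma}.$$

Both fractions differ from $1/(1+\sqrt2\gamma)$ by at most $(2^{1/4}-1)/(2^{1/4}+1)<0.087$, and $\coth3-1<0.005$. Thus (18) gives the factor $0.092^2<0.009$ for all normal $A\in\mathcal A$. On the whole of $\mathcal A$, Theorems 1 and 2 show that neither this operator nor any other of finite order has a factor below $0.17$.

*Scope of the Lower Bound.* The matrices responsible for this gap are upwind discretizations of one-dimensional transport, with absorption or mixing at a bounded number of grid points. The Riccati matrices depend on what a wave packet meets along its path, while an operator of low order acts on most packets as if these points were absent.

The lower bound concerns the stationary iteration, with exact integration in time and a constant $K$ that is uniform over the class. It makes no claim about the spectral radius for one particular matrix, or about Krylov acceleration. Nor does it cover coefficients computed from the entries of a given $A$, such as a spatially varying Robin parameter based on travel times to the boundary.
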